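# Unbounded retardation of penalty-based one-shot optimization on the Bratu problem

Claude

*Autonomous unpublished manuscript*

**Abstract** One-shot methods advance a state solver, its adjoint and the design together. Hamdi and Griewank coordinate them by descent on a doubly augmented Lagrangian. On a Bratu boundary control problem with a Jacobi solver, they report iteration counts within a bounded multiple of those of a simulation. We prove, for the five-point scheme with a one-sided boundary flux, that the retardation factor is unbounded as the mesh size $h$ tends to zero. For every fixed preconditioner that makes the coupled step a descent direction near the optimum, the factor is at least of order $h^{-4}$ under their condition on the weights, $h^{-2}$ for arbitrary scalar weights, and $h^{-1}$ for arbitrary weight matrices. The same bounds hold for the alternating approach from suitable feasible starting points, assuming Armijo design steps and fixed diagonal weights for which the feasibility steps descend. All three orders are attained locally, the last by weights that grow linearly with the distance from the boundary.

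**Keywords** Simultaneous analysis and design · Bounded retardation · Augmented Lagrangian · Preconditioning · Lower bounds · Mesh refinement

## 1 Introduction

Many design problems have the form

$$(\mathrm P)\qquad \min_{y,u} f(y,u)\quad\text{s.t.}\quad y=G(y,u),$$

where $G$ is one sweep of a slowly contracting solver for the state $y$ at the design $u$. A one-shot method changes the design before the state and its adjoint have converged. Its *retardation factor* is the number of steps it needs for a given error reduction, divided by the number that the state solver needs alone. The aim is to keep this factor bounded as the solver becomes slower [6].

Hamdi and Griewank [8, 9] add the squared primal and dual residuals to the Lagrangian, in the manner of Di Pillo and Grippo [5]. They choose the two weights and a design preconditioner so that this function decreases. The evidence for bounded retardation in [9, Sect. 6] is a Bratu control problem with mesh sizes between $1/8$ and $1/18$. The measured factor is at most $4.6$ and appears to settle slightly above $2$.

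Other work on convergence concerns general or specially constructed problems. Griewank [7] characterized the eigenvalues of the coupled iteration. Bosse, Lehmann and Griewank [4] bounded the spectral radius of multistep cycles from above. Bonazzoli, Haddar and Vu [3] gave sufficient step size conditions for linear inverse problems. On the negative side, Bock et al. [2] showed by four-dimensional examples that contraction of the solver says little about the coupled iteration, and Ji and Liang [10] constructed hard instances for bilevel methods. We know of no published lower bound under mesh refinement for the problem of [9].

Here we determine the best retardation that descent on such a penalty function permits on that nonlinear problem.

| Weights on the two residuals | Optimization steps | Best retardation factor |
|---|---|---|
| Scalars satisfying the condition of [9] | $h^{-6}$ | $h^{-4}$ |
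| Arbitrary scalars | $h^{-4}$ | $h^{-2}$ |
| Matrices | $h^{-3}$ | $h^{-1}$ |

The entries are orders as $h\to0$, with weights held fixed during a run. For the coupled iteration, the lower bounds cover all positive definite weight matrices and all fixed preconditioners that give descent. For the alternating approach, they cover diagonal weights for which feasibility steps descend, arbitrary Armijo design steps, and a family of feasible starting points. The matching upper bounds hold in a neighborhood of the optimum that may depend on $h$. With the explicit preconditioner of [9], the coupled iteration has retardation at least of order $h^{-6}$.

The plan is as follows. Section 2 describes the discrete optimum and the descent conditions. Sections 3 and 4 prove the lower bounds for the coupled iteration and the alternating approach. Section 4 also shows that the stopping test of [9] can miss a design error of order one. Section 5 constructs weights that attain the bounds.

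### 1.1 Problem statement

The state equation is $\Delta y+e^y=0$ on the unit square, periodic in the horizontal direction. The design is the Dirichlet value on the upper edge, and the objective tracks the flux there. The source specifies the five-point scheme and Jacobi's method, but not the flux quotient or the variant of Jacobi's method. We take the simplest choices.

Let $h=1/m$. The nodes are $(i,j)$ with $i\in\mathbb Z_m$ and $0\le j\le m$, and $t=jh$ is the height. The state consists of rows $1,\dots,m-1$ and is extended by

$$y_{i0}=\sin(2\pi ih),\qquad y_{im}=u_i.$$

For a grid function $w$, let $w_{\rm top}$ be its row $m-1$ and put $\partial w=(w_{\cdot m}-w_{\rm top})/h$. Let $\Delta_h$ be the five-point Laplacian and $D$ the horizontal forward difference quotient. With Euclidean norms, the problem is

$$G(y,u)=y+\frac{h^2}{4}(\Delta_hy+e^y),\qquad f=h\|\partial y-g\|^2+\gamma h\big(\|u\|^2+\|Du\|^2\big), \tag{1}$$

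where $g_i=4+\cos(2\pi ih)$ and $\gamma=10^{-3}$, as in [9]. Thus $G_uv$ equals $v/4$ on row $m-1$ and vanishes elsewhere.

Put $N=f+\bar y^\top G$ and $z=(y,\bar y,u)$. For a symmetric positive definite preconditioner $B$, the increment is

$$s(z)=(c,d,v)=\big(G-y,\;N_y^\top-\bar y,\;-B^{-1}N_u^\top\big).$$

The *coupled iteration* is

$$z_{k+1}=z_k+\eta\,s(z_k),\qquad 0<\eta\le1. \tag{2}$$

The *alternating approach* uses pure feasibility steps along $(c,d,0)$ and pure design steps along $(0,0,v)$.

We scale the adjoint as $p=\bar y/8$ and extend it by $p_{\cdot0}=0$ and $p_{\cdot m}=g-\partial y$. Then

$$d=2h^2(\Delta_hp+e^yp),\qquad N_u^\top=2h\big(\gamma(I+D^\top D)u-\partial p\big). \tag{3}$$

Throughout, $h$ is sufficiently small. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants independent of $h$. In the lower bounds these constants are also independent of the weights and of $B$. The sign $\ge$ between arrays is meant entrywise.

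## 2 Optimum and penalty function

### 2.1 The discrete optimum

We first need bounds on the solution that are uniform in $h$.

**Proposition 2.1** *Problem (1) has a KKT point $z^*$ with $e^y\le6$ and $p>0$ on the interior rows, and with $0<p_{im}\le12$.*

*Proof* See the appendix. □

For an interior grid function $V$, let $T_V=\frac{h^2}{4}(-\Delta_h-V)$, with zero values on rows $0$ and $m$. Put $\varphi=\cos(3(t-\frac12))$, so that $0.07\le\varphi\le1$.

**Lemma 2.2** *Let $0\le V\le8$. Then $\lambda_{\min}(T_V)\asymp h^2$, $T_V^{-1}\ge I$, and*

$$T_V\varphi\ge\tfrac18h^2\varphi+0.07\,G_u\mathbf 1. \tag{4}$$

*Let $w=T_V^{-1}G_uv$, extended by $w_{\cdot0}=0$ and $w_{\cdot m}=v$.*

(a) *We have $\max|w|\le15\max|v|$ and $\|w\|^2\lesssim m\|v\|^2$.*

(b) *If $v\ge0$, the mean of $w$ at height $t$ is at least $t$ times the mean of $v$.*

(c) *If $v=\mathbf 1$, then $\max|\partial w|\lesssim1$.*

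*Proof* The smallest eigenvalue of $-\Delta_h$ is $4m^2\sin^2(\pi h/2)\in[9.5,\pi^2]$, with eigenvector $\sin\pi t$. This gives the first claim. The matrix $I-T_V$ is symmetric and nonnegative, with largest eigenvalue below one. Its Neumann series therefore converges and gives $T_V^{-1}\ge T_0^{-1}\ge I$.

We have $-\Delta_h\varphi=4m^2\sin^2(3h/2)\varphi\ge8.5\varphi$. Accounting for the boundary values of $\varphi$ yields (4). Hence $T_V^{-1}G_u\mathbf 1\le\varphi/0.07\le15$, which proves the maximum bound.

Each row of the harmonic extension $w^0=T_0^{-1}G_uv$ is the convolution of $v$ with a nonnegative kernel of mass $t$. Together with $w=w^0+\frac{h^2}{4}T_V^{-1}Vw^0$, this proves the norm bound and (b).

For $v=\mathbf 1$, the function $w-t$ vanishes on the boundary and satisfies $0\le-\Delta_h(w-t)\le120$. Thus $0\le w-t\le60t(1-t)$, and (c) follows. □

Unless stated otherwise, derivatives are now taken at $z^*$. Put

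$$V=e^{y^*},\qquad T=I-G_y=T_V,\qquad R=T^{-1},\qquad Z=RG_u.$$

The contraction factor $\rho=\|G_y\|$ satisfies $1-\rho\asymp h^2$. A simulation therefore needs of order $h^{-2}$ sweeps to halve its error.

By (3) and Lemma 2.2(a), $0<p\le180$. The Hessian of $N$ in $x=(y,u)$ is the quadratic form

$$N_{xx}[w,v]=\frac2h\|v-w_{\rm top}\|^2+2\gamma h\big(\|v\|^2+\|Dv\|^2\big)+2h^2\sum pVw^2. \tag{5}$$

So $N_{yy}$ is diagonal and positive, with entries at least $2/h$ on row $m-1$. Moreover $\theta:=\|N_{yy}\|\asymp1/h$ and $N_{yu}=-(8/h)G_u$. The reduced Hessian, defined by $v^\top Hv=N_{xx}[Zv,v]$, satisfies $H\succeq2\gamma hI$.

Since $\bar y^*>0$, the Lagrangian with this multiplier is strictly convex in $x$. Hence $(y^*,u^*)$ is the unique global minimizer of (P). We denote its value by $f^*$.

### 2.2 Descent conditions

For symmetric positive definite matrices $W_1,W_2$, define

$$L^W(z)=N-\bar y^\top y+\tfrac12c^\top W_1c+\tfrac12d^\top W_2d.$$

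The function $L^a$ of [9] has *scalar weights* $W_1=\alpha I$ and $W_2=\beta I$. There they are required to satisfy

$$\sqrt{\alpha\beta}\,(1-\rho)>1+\tfrac12\beta\theta, \tag{6}$$

and the proposed preconditioner [9, (52), (68)] is

$$B=\sigma^{-1}\big(\alpha G_u^\top G_u+\beta N_{yu}^\top N_{yu}+N_{uu}\big),\qquad\text{with }0<\sigma<1-\rho. \tag{7}$$

Differentiating $L^W$ gives $s^\top\nabla L^W=-q(s)+o(\|s\|^2)$ near $z^*$, where

$$q(c,d,v)=c^\top W_1(Tc-G_uv)+d^\top W_2(Td-N_{yy}c-N_{yu}v)-2c^\top d+v^\top Bv. \tag{8}$$

To the same order, the slope along $(c,d,0)$ is $-q(c,d,0)$.

If the derivative of $s$ at $z^*$ maps $(\delta y,\delta\bar y,e)$ to $(c,d,v)$, then

$$\begin{aligned}\delta y&=Ze-Rc,\qquad \delta\bar y=R(N_{yy}\delta y+N_{yu}e-d),\\ He&=-Bv+Z^\top d+(N_{yy}Z+N_{yu})^\top Rc.\end{aligned} \tag{9}$$

This derivative is thus invertible, so $s$ takes all small values near $z^*$. For the coupled step to be a descent direction throughout a punctured neighborhood of $z^*$, it is therefore necessary that

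$$(\mathrm D)\qquad q(c,d,v)\ge0\quad\text{for all }c,d,v.$$

For the pure feasibility step, the corresponding necessary condition is

$$(\mathrm D_0)\qquad q(c,d,0)\ge0\quad\text{for all }c,d.$$

## 3 Lower bounds for $B$

### 3.1 Necessary size of the weights

For $A\subset\mathbb Z_m$, put $\zeta_A=Z\mathbf 1_A$. The main observation is that a suitable choice of $d$ removes $W_2$ from (8) altogether.

**Proposition 3.1** *Assume $(\mathrm D_0)$.*

(a) *For every $A$, we have $\zeta_A^\top W_1G_u\mathbf 1_A\ge m|A|^2$.*

(b) *Scalar weights satisfy $\alpha+\beta h^{-2}\gtrsim h^{-3}$.*

(c) *Scalar weights obeying (6) satisfy $\alpha\gtrsim h^{-5}$.*

*Proof* Insert $c=\zeta_A$ and $d=RN_{yy}\zeta_A$ in $(\mathrm D_0)$. The term with $W_2$ vanishes, leaving

$$\zeta_A^\top W_1G_u\mathbf 1_A\ge2\zeta_A^\top RN_{yy}\zeta_A.$$

Since $R\ge I$, we have $\zeta_A\ge G_u\mathbf 1_A$. Hence $N_{yy}\zeta_A\ge(2/h)G_u\mathbf 1_A$ and $RN_{yy}\zeta_A\ge(2/h)\zeta_A$. Lemma 2.2(b) gives

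$$\|\zeta_A\|^2\ge\sum_{j=1}^{m-1}m\Big(\frac{jh|A|}{m}\Big)^2\ge\frac{|A|^2}{4}.$$

These inequalities prove (a).

For (b), let $w$ be a unit eigenvector of $T$ for the eigenvalue $1-\rho$. Take $c=h^{1/2}w$ and $d=h^{-1/2}w$. As $N_{yy}\succeq0$, we obtain $(1-\rho)(\alpha h+\beta/h)\ge2$.

Finally, (6) and $(1+\beta\theta/2)^2\ge2\beta\theta$ give $\alpha>2\theta/(1-\rho)^2$, which proves (c). □

### 3.2 Spectral radius of the coupled iteration

Large weights force a large preconditioner, which in turn produces an eigenvalue close to one. The matrix $H(\lambda)$ in the next proof is that of Griewank [7].

**Theorem 3.2** *Assume (D). The Jacobian of (2) at $z^*$ has a real eigenvalue $\lambda$ with $0<1-\lambda\lesssim h^\kappa$, where*

- *$\kappa=3$ for arbitrary weight matrices;*
- *$\kappa=4$ for scalar weights;*
- *$\kappa=6$ for scalar weights satisfying (6);*
- *$\kappa=8$ if, in addition, $B$ is given by (7).*

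*If the spectral radius $\hat\rho$ of this Jacobian is below one, the retardation factor therefore satisfies $\log\rho/\log\hat\rho\gtrsim h^{2-\kappa}$.*

*Proof* Put $\zeta=Z\mathbf 1$ and $b=\mathbf 1^\top B\mathbf 1$. Evaluating (D) at $(\zeta/2,0,\mathbf 1)$ and at $(0,-4\zeta/h,\mathbf 1)$ gives

$$b\ge\tfrac14\zeta^\top W_1G_u\mathbf 1,\qquad b\ge16h^{-2}\zeta^\top W_2G_u\mathbf 1.$$

By Proposition 3.1(a), $b\ge m^3/4$. For scalar weights, $\zeta^\top G_u\mathbf 1\ge m/16$ gives $b\gtrsim m(\alpha+\beta h^{-2})$. For (7), we have $b\ge\alpha m/(16\sigma)$. Proposition 3.1 thus yields $b\gtrsim h^{-\kappa}$ in all four cases.

For $1-h^2/2\le\lambda\le1$, we have $\lambda I-G_y=T_{V'}$ with $V'=V+4(1-\lambda)/h^2\le8$. Put $Z_\lambda=(\lambda I-G_y)^{-1}G_u$, and define the symmetric matrix $H(\lambda)$ by $v^\top H(\lambda)v=N_{xx}[Z_\lambda v,v]$. By (5) and Lemma 2.2(a),(c),

$$\mathbf 1^\top H(\lambda)\mathbf 1\le C_0$$

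with an absolute constant $C_0$.

The matrix $(\lambda-1)B+H(\lambda)$ is positive definite at $\lambda=1$. The point $\lambda=1-2C_0/b$ lies in the above interval, and there the quadratic form of this matrix is negative on $\mathbf 1$. For some intermediate $\lambda$, the matrix therefore has a null vector $e\ne0$. Set

$$\delta y=Z_\lambda e,\qquad \delta\bar y=(\lambda I-G_y)^{-1}(N_{yy}\delta y+N_{yu}e).$$

Substitution shows that the derivative of $s$ multiplies $(\delta y,\delta\bar y,e)$ by $\lambda-1$. Hence the Jacobian of (2) has the eigenvalue $1-\eta(1-\lambda)$. □

## 4 Alternating approach

### 4.1 Number of design steps

We start from a converged simulation at a shifted design. For $0\le\delta\le1$, let $z^\delta$ be the continuation of $z^*$ with $c=d=0$ and design $u^*-\delta\mathbf 1$.

Along this branch, the state has derivative $-\zeta$, where $\zeta=T_{e^y}^{-1}G_u\mathbf 1$ takes values in $[0,15]$. So the bound $e^y\le6$ persists, and the branch exists up to $\delta=1$. By Lemma 2.2(c),(a), both $p_{\cdot m}$ and $p$ stay uniformly bounded. The objective along the branch has zero derivative at $\delta=0$. Its second derivative is $N_{xx}[\zeta,\mathbf 1]$ evaluated at $z^\delta$, which is bounded by (5). Consequently

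$$L^W(z^\delta)-f^*\lesssim\delta^2. \tag{10}$$

Fix $c_1\in(0,1)$. Call a sequence an *alternating run* if each step is of one of two kinds:

- it keeps $u$ fixed and does not increase $L^W$;
- it changes only $u$, by some $\Delta u$, and satisfies the Armijo condition $L^W(z_{k+1})-L^W(z_k)\le c_1\nabla_uL^W(z_k)^\top\Delta u$.

Steps of the first kind may even be exact solves. The design directions are arbitrary, so BFGS updates are included.

The vector interpolation search of [9, Sect. 4.1.2] is also covered. On a pure design step its model is exact, because $c$ and $d$ are affine in $u$ and $N$ is quadratic in $u$. It accepts at most $3/2$ times the minimizing step, which gives $c_1=1/4$.

**Theorem 4.1** *Let $W_1,W_2$ be diagonal and satisfy $(\mathrm D_0)$. Let $z_0,\dots,z_k$ be an alternating run with $z_0=z^\delta$ and $0<\delta\le1$. Suppose that*

$$\|u_k-u^*\|\le\tfrac12\|u_0-u^*\|\qquad\text{and}\qquad L^W(z_k)\ge f^*.$$

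*Then the number of design steps is $\gtrsim c_1h^{-\kappa}$. Here $\kappa=3$ in general, $\kappa=4$ for scalar weights, and $\kappa=6$ for scalar weights satisfying (6).*

The hypothesis $L^W(z_k)\ge f^*$ holds automatically if the run goes on to converge to a point with $c=d=0$.

*Proof* Let $\alpha_i,\beta_i$ be the diagonal entries of $W_1,W_2$ at the node $(i,m-1)$. The function $L^W$ is exactly quadratic in $u$, with constant Hessian

$$\Omega=\operatorname{diag}\big(\alpha_i/16+4\beta_i/h^2\big)+N_{uu}.$$

The Armijo condition implies $\frac12\Delta u^\top\Omega\Delta u\le-\nabla_uL^W(z)^\top\Delta u$. Each design step thus lowers $L^W$ by at least $\frac{c_1}{2}\Delta u^\top\Omega\Delta u$. If there are $k_d$ design steps, the Cauchy–Schwarz inequality and (10) give

$$(u_k-u_0)^\top\Omega(u_k-u_0)\le k_d\sum\Delta u^\top\Omega\Delta u\lesssim k_d\,\delta^2/c_1. \tag{11}$$

At most $4m/9$ entries of $u_k-u^*$ exceed $3\delta/4$ in modulus. On a set $A$ of at least $5m/9$ nodes, the design has therefore moved by at least $\delta/4$. The left side of (11) is then

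$$\gtrsim\delta^2\sum_{i\in A}(\alpha_i+\beta_ih^{-2}).$$

Since $\zeta_A\le15$, Proposition 3.1(a) gives $\sum_{i\in A}\alpha_i\gtrsim h^{-3}$. Parts (b) and (c) give the other two exponents. □

The penalty function is responsible for this cost. For small $\delta$, a single reduced Newton step from $z^\delta$ would halve the design error.

### 4.2 The stopping test

The experiments in [9] stop when

$$\alpha\|c\|^2+\beta\|d\|^2+\|\Delta u\|^2\le\varepsilon,$$

where $\Delta u=-\sigma H_kN_u^\top$ and the BFGS matrix starts from $H_0=I$.

Consider $z^\delta$ with $\delta=1$, where every design entry is wrong by one. By (3) and the bound on $p$, every entry of $N_u$ differs by $O(1)$ from its value zero at $z^*$. Thus $c=d=0$ and $\|\Delta u\|^2\lesssim\sigma^2m\lesssim h^3$. For fixed $\varepsilon$ and small $h$, this point passes the test at once. Counts obtained with this test therefore need not measure convergence of the design, and our theorems do not contradict the reported counts.

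## 5 Optimal choice of weights

### 5.1 A weighted energy

We use $W=\operatorname{diag}(a/\varphi)$ and a scale $\nu$, in two versions:

- *uniform weights:* $a=\varphi$ and $\nu=h^{-2}$, so that $W=I$;
- *graded weights:* $a=m\sin\pi t$ and $\nu=h^{-1}$.

In both, $W\succeq I$, and the entries of $W$ on row $m-1$ are bounded. Quotients of this kind are the classical diagonal Lyapunov matrices for M-matrices; see [1] for diagonal stability. Put $E(c)=c^\top WTc$ and $\|c\|_W^2=c^\top Wc$.

**Lemma 5.1** *For both versions and all $c$,*

$$\|c_{\rm top}\|^2+h^2\|c\|_W^2+\|Tc\|_W^2+\nu^{-1}\|c\|^2\lesssim E(c).$$

*Proof* Write $c=\varphi\xi$, and let $n,n'$ run over the interior nodes. Expanding the square and using the symmetry of $G_y$ gives

$$E(c)=\frac12\sum_{n,n'}a_n(G_y)_{nn'}\varphi_{n'}(\xi_n-\xi_{n'})^2+\frac12\sum_n\big(a\,T\varphi+\varphi\,Ta\big)_n\xi_n^2. \tag{12}$$

Since $Ta\ge0$, inequality (4) bounds the first two terms of the lemma. Next,

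$$(Tc)_n=(T\varphi)_n\xi_n+\sum_{n'}(G_y)_{nn'}\varphi_{n'}(\xi_n-\xi_{n'}).$$

The coefficients are nonnegative and sum to $\varphi_n$. By Cauchy–Schwarz and (12), $\|Tc\|_W^2\le2E(c)$.

Only the last term for graded weights remains. Put $r_j=\min(j,m-j)$, so that $a\ge2r_j$ on row $j$. Column $i$ contributes to (12) at least a constant times

$$E_i=\sum_{j=1}^{m-2}r_j(\xi_{j+1}-\xi_j)^2+h^2\sum_{j=1}^{m-1}r_j\xi_j^2.$$

By the second sum, some $l\in[m/4,m/2]$ has $\xi_l^2\lesssim E_i$. For every $j$,

$$\xi_j^2\le2\xi_l^2+2E_i\sum_{\min(j,l)\le k<\max(j,l)}r_k^{-1}.$$

When we sum over $j$, each $k$ occurs at most $3r_k$ times. Hence $\sum_j\xi_j^2\lesssim mE_i$. Summing over the columns finishes the proof. □

### 5.2 Local convergence

For a constant $K\ge1$, set

$$W_1=\alpha W,\qquad W_2=\beta W,\qquad \alpha=K^2\nu^2/\beta,\qquad B=K^2\alpha I,$$

with one of the following choices.

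| $\kappa$ | Weights | $\beta$ | $\alpha$ |
|---|---|---|---|
| 6 | uniform | $h$ | $K^2h^{-5}$ |
| 4 | uniform | $h^{-1}$ | $K^2h^{-3}$ |
| 3 | graded | $1$ | $K^2h^{-2}$ |

The first choice satisfies (6) when $K$ is large. In each case,

$$\sqrt{\alpha\beta}=K\nu,\qquad \beta/h\le\nu,\qquad \beta/h^2\le\nu/h\le\alpha,\qquad \alpha/h=K^2h^{-\kappa}. \tag{13}$$

Besides (2), we consider the alternating method that takes $\eta(c,d,0)$ or $\eta(0,0,v)$, whichever has the more negative slope. This is the switching rule of [9, (75)] with $\tau=1$.

**Theorem 5.2** *There are constants $K\ge1$, $\eta\in(0,1]$ and $c_0>0$, independent of $h$, with the following property. For each of the three choices, (D) holds and $\nabla^2L^W(z^*)\succ0$. From every start in a neighborhood of $z^*$, which may depend on $h$, both methods satisfy the Armijo condition with $c_1=1/2$ at every step, and*

$$\tfrac12\gamma h\|u_k-u^*\|^2\le L^W(z_k)-f^*\le(1-c_0h^\kappa)^k\big(L^W(z_0)-f^*\big).$$

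*In particular, for small $\delta$, they halve the design error of $z^\delta$ in $O(h^{-\kappa})$ steps.*

*Proof* Put $\Gamma(s)=\alpha E(c)+\beta E(d)+v^\top Bv$. We compare the slope, the curvature and the optimality gap with $\Gamma$.

*Slope.* By (5), (13) and Lemma 5.1,

$$2|c^\top d|+\beta|d^\top WN_{yy}c|\lesssim\nu\sqrt{E(c)E(d)}\lesssim\Gamma/K,$$

$$\alpha|c^\top WG_uv|+\beta|d^\top WN_{yu}v|\lesssim\Big(\alpha\sqrt{E(c)}+\frac\beta h\sqrt{E(d)}\Big)\|v\|\lesssim\Gamma/K.$$

These constants do not depend on $K$. Fix $K$ so large that $q\ge\Gamma/2$.

*Curvature.* For any vector $s=(c,d,v)$, put $\dot c=-Tc+G_uv$ and $\dot d=N_{yy}c-Td+N_{yu}v$. Then

$$s^\top\nabla^2L^W(z^*)s=\alpha\|\dot c\|_W^2+\beta\|\dot d\|_W^2+N_{xx}[c,v]+2d^\top\dot c.$$

With $X=E(c)+\|v\|^2$, Lemma 5.1 gives

$$\|\dot c\|_W^2\lesssim X,\qquad \|\dot d\|_W^2\lesssim E(d)+X/h^2,$$

$$N_{xx}[c,v]\lesssim X/h,\qquad |d^\top\dot c|\lesssim\sqrt{\nu E(d)X}.$$

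By (13), $s^\top\nabla^2L^W(z^*)s\lesssim\Gamma(s)$.

*Gap.* In the variables of (9), the quadratic Taylor polynomial of $L^W-f^*$ is

$$Q=\tfrac12e^\top He+\tfrac\alpha2\|c\|_W^2+\tfrac\beta2\|d\|_W^2-c^\top Rd-\tfrac12(Rc)^\top N_{yy}Rc.$$

Consider the linearized flow with velocity $(c,d,0)$. Along it, $e$ is constant, $(c,d)$ tends to zero, and $Q$ has derivative $-q(c,d,0)$. Therefore $Q\ge\frac12e^\top He$, with strict inequality unless $c=d=0$. In particular, $Q$ is positive definite.

For an upper bound, note that $(Rc)_{\rm top}=4Z^\top c$ and $\|Z\|^2\lesssim m$. Hence $(Rc)^\top N_{yy}Rc\lesssim m^2\|c\|^2$. Multiply the last identity of (9) by $e^\top$, and apply Cauchy–Schwarz to its last term in the form (5). Using $H\succeq2\gamma hI$, we obtain

$$e^\top He\lesssim h^{-1}\|Bv\|^2+m^2\|d\|^2+m^2\|c\|^2\lesssim h^{-\kappa}\Gamma.$$

The last inequality uses Lemma 5.1, (13) and $m^2\nu/\beta\le\alpha/h$. The next three terms of $Q$ are $\lesssim m^2\Gamma$, and the final one is nonpositive. Thus $Q\lesssim h^{-\kappa}\Gamma$.

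*The nonlinear iteration.* For fixed $h$, both $Q$ and $\Gamma$ are positive definite forms in $z-z^*$. The Taylor remainders are therefore absorbed in a small neighborhood of $z^*$. There, the direction $s'$ of either method satisfies

$$-s'^\top\nabla L^W\ge\Gamma(s)/5,\qquad L^W(z+\eta s')\le L^W(z)+\eta s'^\top\nabla L^W+C\eta^2\Gamma(s),$$

with $C\ge1$ independent of $h$. Also $\frac12Q\le L^W-f^*\lesssim h^{-\kappa}\Gamma(s)$.

With $\eta=1/(10C)$, the Armijo condition holds with $c_1=1/2$, and $L^W$ decreases by at least $\eta\Gamma(s)/10$. The steps have length $O(\|z-z^*\|)$ and $L^W$ decreases, so iterates that start close enough remain in this neighborhood. This proves the rate. The last assertion follows from (10). □

## 6 Conclusion

On the discretization (1) of the Bratu problem, descent on a doubly augmented Lagrangian does not give bounded retardation for the methods covered by Theorems 3.2 and 4.1. Better scalar weights lower the best local factor from order $h^{-4}$ to $h^{-2}$, and graded weights lower it to $h^{-1}$. For the coupled iteration with a fixed descent preconditioner, no pair of inner products on the two residuals does better.

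The results are asymptotic and give no threshold for $h$. They leave open the alternating approach with nondiagonal weights, weights that change during a run, and penalty terms that couple the two residuals.

## Appendix

Here we prove Proposition 2.1. By (3), we must solve

$$-\Delta_hy=e^y,\qquad-\Delta_hp=e^yp,\qquad\partial y+b=g,\qquad\partial p=\gamma(I+D^\top D)u,$$

where $u=y_{\cdot m}$, $b=p_{\cdot m}$, and the bottom values are prescribed. We apply Brouwer's theorem to a truncated system and then show that no truncation is active.

Write $\langle w\rangle$ for the row mean, $\tilde w=w-\langle w\rangle$, and $\int w=h^2\sum w$ over the interior nodes. Let $|\cdot|_2$ denote the discrete $L^2$ norm, with weight $h^2$ on the grid and weight $h$ on a row or an interior column. Let $(\cdot,\cdot)$ be the corresponding inner product on a column.

*Step 1: a fixed point.* Take grid functions $0\le V\le6$ and $0\le S\le100m$, and a number $\mu\in[-3,1.3]$. Determine $y$, $p$ and a scalar $r$ from

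$$-\Delta_hy=V,\quad-\Delta_hp=S,\quad\langle u\rangle=\mu,\quad\partial y+b=g,\quad\partial p=\gamma(I+D^\top D)u+r\mathbf 1.$$

The row means are uniquely determined, and summation by parts gives

$$P:=\langle b\rangle=4-\mu+\int tV,\qquad\langle\partial p\rangle=P-\int tS=\gamma\mu+r. \tag{14}$$

In particular, $2.7\le P\le7-\mu\le10$. The other Fourier modes are uniquely determined by (15) below. The map

$$V\mapsto\min(e^y,6),\qquad S\mapsto\min\Big\{100m,\;V\big(\tilde p+\min(\langle p\rangle,1.01P)\big)_+\Big\},$$

$$\mu\mapsto\text{the projection of }\mu+r\text{ onto }[-3,1.3]$$

is continuous and sends a box into itself. From now on we work at one of its fixed points.

*Step 2: Fourier modes.* For a horizontal frequency $\ell\ne0$ with $-m/2<\ell\le m/2$, put $k=k_\ell=2m|\sin(\pi\ell h)|$. Consider

$$-w''+k^2w=F,\qquad w_0=0,\qquad\partial w=n,$$

where $w''$ is the second difference quotient in $j$. Let $\psi$ be the solution for $F=0$ and $n=1$. Summation by parts gives

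$$w_m=(\psi,F)+n\psi_m,\qquad |w|_2\le k^{-2}|F|_2+|n|\,|\psi|_2.$$

Define $\omega$ by $2\sinh(\omega/2)=kh$. Then $\psi_j/\psi_m=\sinh\omega j/\sinh\omega m\le e^{-\omega(m-j)}$. It follows that

$$\psi_m\le\frac{h}{1-e^{-\omega}}\le\frac1k+h,\qquad|\psi|_2^2\le\frac{h}{2k^2\sinh\omega}\le\frac1{2k^3},\qquad|\psi|_2\le\psi_m.$$

We have $k_\ell\ge4|\ell|$ and $k_\ell\to2\pi|\ell|$ as $h\to0$. For small $h$, using dominated convergence for the sum,

$$k^2\ge39,\quad\psi_m\le0.16,\quad k\psi_m\le3,\quad\frac{k}{k_1}|\psi|_2\le0.045,\quad\sum_{\ell\ne0}|\psi|_2^2\le0.07^2.$$

Let $y^0=\chi_j\sin(2\pi ih)$ be the discrete harmonic function with the prescribed bottom values and $\partial y^0=0$. Its profile $\chi$ converges uniformly to $\cosh(2\pi(1-t))/\cosh2\pi$. So $|y^0|_2\le0.2$ and $0<\chi_m\le0.004$.

The Fourier coefficients on the top boundary satisfy

$$\hat b=(\psi,\hat S)+\gamma(1+k^2)\psi_m\hat u,$$

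$$\big(1+\gamma(1+k^2)\psi_m^2\big)\hat u=\hat y^0_m+\psi_m\hat g+(\psi,\hat V)-\psi_m(\psi,\hat S). \tag{15}$$

*Step 3: the oscillating parts.* Put $a_V=|DV|_2/k_1\ge|\tilde V|_2$ and $a_S=|\tilde S|_2$. By (15) and Cauchy–Schwarz, with sums over $\ell\ne0$,

$$U:=\sum|\hat u|\le0.164+0.07a_V+0.0112a_S,\qquad\sum k|\hat u|\le1.04+0.44a_V+0.21a_S.$$

Hence

$$\epsilon:=\sum\gamma(1+k^2)\psi_m|\hat u|\le0.004+0.002a_V+0.001a_S.$$

The estimates of Step 2 also give

$$|\tilde p|_2\le a_S/39+\epsilon,\qquad|\tilde b|_2\le0.045a_S+\epsilon,\qquad\max|\tilde b|\le0.07a_S+\epsilon,$$

$$|Dy|_2/k_1\le0.2+a_V/39+0.045\big(0.71+|\tilde b|_2\big).$$

Since $\min(e^y,6)$ is $6$-Lipschitz, $a_V\le6|Dy|_2/k_1$. Comparing $S$ with the function $\min\{100m,\langle V\rangle\min(\langle p\rangle,1.01P)\}$, which is constant on rows, gives $a_S\le6|\tilde p|_2+1.01Pa_V$. Substitution yields

$$0.845a_V\le1.4+0.0125a_S,\qquad a_S\le0.03+1.21Pa_V.$$

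As $2.7\le P\le10$, we conclude that $a_V\le2.02$, $a_S\le2.46P$ and $\epsilon\le0.006P$. Therefore

$$|\tilde p|_2\le0.07P,\qquad\max|\tilde b|\le0.2P,\qquad U\le0.31+0.028P\le0.506-0.028\mu. \tag{16}$$

In particular, $0<b\le12$. Since $S\ge0$, the maximum principle gives $p>0$ in the interior.

*Step 4: the state bound.* Put $\Sigma(t)=\min(t,e^{-6(1-t)})$. For small $h$, this bounds $\sinh\omega j/\sinh\omega m$ for every $\ell\ne0$. Splitting $y$ into the contributions of its Dirichlet data and of $V$ gives

$$y\le\mu t+\Sigma(1-t)+(0.506-0.028\mu)\Sigma(t)+3t(1-t). \tag{17}$$

The right side increases with $\mu$, so

$$y\le4.3t-3t^2+\big[e^{-6t}+0.47e^{-6(1-t)}\big].$$

The bracket is convex. At $t=0,\frac12,\frac34,1$ it is at most $1.002$, $0.074$, $0.116$, $0.473$, respectively. Replacing it by its three chords and maximizing the resulting quadratics gives $y\le1.78<\log6$. Thus $V=e^y$.

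*Step 5: the lower endpoint.* Suppose $\mu=-3$. Then (17) gives $y\le1-3t^2$, so $tV\le\sqrt{e/6}<0.68$. By (16),

$$\int tS\le0.68\,(1.01+0.07)P<P.$$

Now (14) gives $r>0$, which is impossible at a fixed point with $\mu=-3$.

Hence $\mu>-3$, so $r\ge0$ and $\langle\partial p\rangle\ge-3\gamma$. Since $\langle p\rangle$ is concave, $\langle p\rangle\le P+3\gamma\le1.01P$. Also $\max|\tilde p|\le m|\tilde p|_2\le0.7m$. All truncations of $S$ are therefore inactive, and $S=Vp$.

*Step 6: the upper endpoint.* Suppose $\mu=1.3$, so that $\langle\partial p\rangle>0$. Concavity gives $\langle y\rangle\ge1.3t$ and $\phi:=\langle p\rangle\ge Pt$. By Jensen's inequality, $\langle V\rangle\ge e^{\langle y\rangle}\ge e\langle y\rangle\ge3.5t$. Consequently

$$\langle y\rangle\ge Y(t):=1.3t+\tfrac{3.5}{6}\,t(1-t^2).$$

Let $\xi=t(2-t)$. Multiply $-\phi''=\langle V\rangle\phi+\langle\tilde V\tilde p\rangle$ by $\xi^2/\phi$, taken as zero at $j=0$, and sum by parts. The boundary term on the left is nonpositive. We use the discrete Picone inequality

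$$(\phi_j-\phi_{j-1})\Big(\frac{\xi_j^2}{\phi_j}-\frac{\xi_{j-1}^2}{\phi_{j-1}}\Big)\le(\xi_j-\xi_{j-1})^2$$

and the bound $\xi^2/\phi\le32/(27P)$. This yields

$$h\sum_{j=1}^{m-1}e^{Y(jh)}\xi_j^2\le\int_0^1\xi'^2\,dt+\frac{32}{27P}|\tilde V|_2|\tilde p|_2\le\frac43+\frac{32}{27}\cdot2.02\cdot0.07<1.51.$$

The left side tends to $\int_0^1e^Y\xi^2\,dt$ as $h\to0$. Under the probability density $\frac{15}{8}\xi^2$, the means of $t$ and $t^3$ are $11/16$ and $185/448$. The mean of $Y$ thus exceeds $1.05$. By Jensen's inequality, the limit exceeds $\frac8{15}e^{1.05}>1.52$, a contradiction for small $h$.

So $\mu$ lies in the interior of its interval, which forces $r=0$. The fixed point solves the KKT system and has the stated bounds. □
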